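# The Extreme Monotonic Weighted $L_\infty$ Isotonic Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted $L_\infty$ isotonic regression on a directed acyclic graph (DAG) with $n$ vertices and $m$ edges usually has many solutions. A rule for choosing one is monotonic if raising data values never lowers regression values. For positive weights, we show that the solutions such rules can choose are exactly the isotonic functions between Stout's Prefix regression and its mirror image, Suffix. In particular, Prefix is the pointwise largest monotonic rule.

We then examine the cost of computing these extremes. For $O(\log n)$-bit integer data, Prefix, Suffix and the classical Basic regression can each be found in truly subquadratic time in $m$ if and only if $m$ given pairs of vertices can be tested for reachability in truly subquadratic time. Under the $k$-cycle hypothesis this is impossible. The reduction also gives algorithms taking $O(nm/\log n)$ time on a word RAM, and $O(nm^{2/3})$ time when $m\le n^{3/2}$ and reachability queries take constant time. On linear orders we prove an $\Omega(n\log n)$ lower bound for algebraic computation trees, and an $\Omega(n^2)$ bound for deterministic algorithms with black-box penalty functions.

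**Keywords:** isotonic regression, monotonic mapping, $L_\infty$, minimax, error envelope, reachability

## 1 Introduction

Let $G=(V,E)$ be a DAG with $n$ vertices and $m$ edges, and write $u\preceq v$ if there is a path, possibly empty, from $u$ to $v$. A real-valued function $g$ on $V$ is *isotonic* if $u\preceq v$ implies $g(u)\le g(v)$. *Weighted data* $(f,w)$ consists of real values $f$ and positive weights $w$ on $V$. An $L_\infty$ *isotonic regression* of the data, or simply a *regression*, is an isotonic $g$ minimizing

$$\max_{v\in V}\; w(v)\,|f(v)-g(v)|.$$

The problem arises in order-restricted statistics, approximation and facility location [3, 7, 15].

The minimizer need not be unique. On a linear order, the unweighted values $(3,1,2)$ have the regressions $(2,2,c)$ for all $c\in[2,3]$. A *regression mapping* chooses one regression for each input, and it is *monotonic* if raising some of the values never lowers any part of its output. This requirement limits the choice. Raising the middle value in the example gives $(3,2.5,2)$, whose only regression is $(2.5,2.5,2.5)$. A monotonic mapping must therefore have $c\le 2.5$.

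Stout [11, 13] examined several mappings from this point of view. The pointwise smallest and largest regressions, Min and Max, and their average, Avg, are not monotonic. They can be found in $O(m\log n)$ time [13], in $O(m)$ expected time [9], and in $O(n)$ time on linear orders, trees and grids of fixed dimension [12]. Three other mappings are monotonic: Basic [15], the lexicographically best regression Strict [11], and Prefix, which was introduced in [13] because it is convenient to calculate. We ask: *which regressions can be chosen by some monotonic mapping, and how hard is it to find their range?*

Section 3 shows that Prefix is the largest monotonic mapping and that its mirror image is the smallest. Every isotonic function between them is chosen by some monotonic mapping. The same range is obtained for mappings that are nonexpansive in the unweighted supremum norm. Monotone selections from sets of optima have been studied in general lattices [8, 14], and Lipschitz selections of best uniform approximations were studied by Ubhaya [16]. We know of no earlier description of this range, nor of any observation that Prefix is extremal.

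The best general method we know of for Prefix and Basic forms the transitive closure in $O(\min\{nm,n^\omega\})$ time, where $\omega$ is the exponent of matrix multiplication. It then spends a further $\Theta(n^2)$ time in the worst case [13]. Section 4 reduces the second cost on sparse DAGs. Section 5 shows that the remaining obstacle is reachability: on any class of DAGs closed under attaching leaves, Prefix has a truly subquadratic algorithm exactly when testing $m$ pairs for reachability does. Section 6 gives a tight lower bound for linear orders, Section 7 treats penalty functions, and Section 8 has closing remarks.

## 2 Background

We take $G$ to be connected, with $n\ge2$, so that $m\ge n-1$. Time is measured on a word RAM with $\Theta(\log n)$-bit words, with arithmetic and comparisons on the data at unit cost. The algorithm of Section 4 only forms rational expressions of bounded degree in the data, so for $O(\log n)$-bit integer data it runs on an ordinary word RAM.

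Inequalities, maxima and minima of functions are pointwise. Let $V_x=\{u:u\preceq x\}$ and $V^x=\{v:v\succeq x\}$. Given a number at each vertex, one pass in topological order finds the maximum or minimum over every $V_x$ in $O(m)$ time. A pass in reverse order does so for every $V^x$. We call such a pass a *sweep*.

Each vertex has a decreasing and an increasing error line,

$$D_u(t)=w(u)\,(f(u)-t),\qquad I_v(t)=w(v)\,(t-f(v)).$$

They cross at $\mathrm{mean}(u,v)=\dfrac{w(u)f(u)+w(v)f(v)}{w(u)+w(v)}$, and

$$D_u(t)-I_v(t)\ \text{ has the sign of }\ \mathrm{mean}(u,v)-t. \tag{1}$$

If $u\preceq v$ and $f(u)\ge f(v)$ then $u,v$ is a *violating pair*, and $\mathrm{mean\_err}(u,v)$ denotes the height of the crossing. Any isotonic $g$ has $g(u)\le \mathrm{mean}(u,v)$ or $g(v)\ge\mathrm{mean}(u,v)$. Hence the optimal error $\epsilon^*$ is at least $\mathrm{mean\_err}(u,v)$.

### 2.1 Prefix, Suffix and Basic

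Define

$$\begin{aligned}
\mathrm{pre}(v)&=\max_{u\preceq v}\ \mathrm{mean}(u,v), & \mathrm{Prefix}(x)&=\min_{v\succeq x}\ \mathrm{pre}(v),\\
\mathrm{suf}(u)&=\min_{v\succeq u}\ \mathrm{mean}(u,v), & \mathrm{Suffix}(x)&=\max_{u\preceq x}\ \mathrm{suf}(u).
\end{aligned}$$

In [13] the maximum defining pre is over violating pairs only. This makes no difference, since $\mathrm{mean}(v,v)=f(v)$. Reversing the edges and negating all values exchanges Prefix and Suffix. We refer to this as *symmetry*.

The *error envelopes* at $x$ are $\mathrm{Dec}_x=\max_{u\preceq x}D_u$ and $\mathrm{Inc}_x=\max_{v\succeq x}I_v$. The first is strictly decreasing and the second strictly increasing. The numbers $\mathrm{pre}(x)$, $\mathrm{suf}(x)$ and $\mathrm{Basic}(x)$ are the unique zeros of, respectively,

$$\mathrm{Dec}_x-I_x,\qquad D_x-\mathrm{Inc}_x,\qquad \mathrm{Dec}_x-\mathrm{Inc}_x. \tag{2}$$

For pre and suf this follows from (1). For Basic it restates the usual definition, the mean of a violating pair $u\preceq x\preceq v$ of largest mean_err. Applying (1) to the two lines that form the crossing gives

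$$\mathrm{Basic}(x)=\min_{v\succeq x}\ \max_{u\preceq x}\ \mathrm{mean}(u,v)=\max_{u\preceq x}\ \min_{v\succeq x}\ \mathrm{mean}(u,v). \tag{3}$$

Thus Basic is isotonic and $\mathrm{suf}\le\mathrm{Basic}\le\mathrm{pre}$. At a sink, $\mathrm{Basic}=\mathrm{Prefix}=\mathrm{pre}$.

### 2.2 Regression Mappings

Fix $G$ and $w$. A regression mapping $M$ assigns a regression $M(f)$ to every $f$. It is *monotonic* if $f\le f'$ implies $M(f)\le M(f')$. It is *nonexpansive* if $\|M(f)-M(f')\|\le\|f-f'\|$ for all $f,f'$, where $\|\cdot\|$ is the unweighted supremum norm. No continuity or computability is assumed of a monotonic mapping.

If $M$ is monotonic and $M(f+c)=M(f)+c$ for all constants $c$, then it is nonexpansive, because $f'\le f+\|f-f'\|$. This observation is standard [5].

## 3 The Range of Monotonic Mappings

**Theorem 1** *Fix a DAG $G$ and positive weights $w$.*

a) *Suffix and Prefix are monotonic, nonexpansive regression mappings.*

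b) *If a regression mapping $M$ is monotonic, or is nonexpansive, then for all $f$,*
$$\mathrm{Suffix}(f)\le M(f)\le \mathrm{Prefix}(f).$$

c) *Given $f$ and an isotonic $g$ with $\mathrm{Suffix}(f)\le g\le\mathrm{Prefix}(f)$, there is a monotonic, nonexpansive regression mapping $M$ with $M(f)=g$.*

That Prefix is a monotonic regression mapping is from [13]. We first restate the bounds in a local form. Call $g$ *admissible* for $f$ if it is isotonic and $\mathrm{suf}\le g\le\mathrm{pre}$.

**Lemma 2** *Suffix and Prefix are admissible. An isotonic function is admissible if and only if it lies between them. Every admissible function is a regression.*

*Proof:* Prefix is isotonic and at most pre. If $g$ is isotonic and $g\le\mathrm{pre}$, then $g(x)\le g(v)\le \mathrm{pre}(v)$ for all $v\succeq x$, so $g\le\mathrm{Prefix}$. Symmetrically, Suffix is the smallest isotonic function that is at least suf. For $u\preceq x\preceq v$ we have $\mathrm{suf}(u)\le\mathrm{mean}(u,v)\le\mathrm{pre}(v)$, so $\mathrm{Suffix}\le\mathrm{Prefix}$. This proves the first two statements.

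Let $g$ be admissible and suppose $g(v)>f(v)$. Choose $u\preceq v$ with $\mathrm{mean}(u,v)=\mathrm{pre}(v)$. This mean exceeds $f(v)$, so $u,v$ is a violating pair, and the error of $g$ at $v$ is

$$I_v(g(v))\le I_v(\mathrm{mean}(u,v))=\mathrm{mean\_err}(u,v)\le\epsilon^*. \tag{4}$$

The case $g(v)<f(v)$ is symmetric. $\square$

*Proof of Theorem 1:* Each mean is nondecreasing in $f$, and increases by $c$ when $f$ does. Maxima and minima preserve both properties. With Lemma 2 this gives a).

For b), by symmetry and Lemma 2 it suffices to fix $v$, put $t=\mathrm{pre}(v)$, and show that $M(f)(v)\le t$. We raise the data at other vertices until $v$ is involved in the worst violation. Let $T=\max_u f(u)$, so that $f(v)\le t\le T$, and define

$$h(u)=\begin{cases}t & \text{if } u\preceq v\\ T&\text{otherwise,}\end{cases}
\qquad\qquad
f'(u)=\begin{cases}f(v)& \text{if } u=v\\ \max\{f(u),h(u)\}&\text{otherwise.}\end{cases}$$

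Then $h$ is isotonic and $f'\ge f$. As an approximation to $f'$, the function $h$ has error $0$ outside $V_v$ and error $I_v(t)$ at $v$. At $u\prec v$ its error is $\max\{0,D_u(t)\}$, which is at most $I_v(t)$ by (1), since $\mathrm{mean}(u,v)\le t$.

So the optimal error for $f'$ is at most $I_v(t)$. Since $f'(v)=f(v)$, *every* regression of $f'$ is at most $t$ at $v$. If $M$ is monotonic then $M(f)(v)\le M(f')(v)\le t$.

If instead $M$ is nonexpansive, let $c=\|f'-f\|/2$. Since $0\le f'-f\le 2c$, we have $\|(f'-c)-f\|\le c$. The function $M(f'-c)+c$ is a regression of $f'$, and hence $M(f)(v)\le M(f'-c)(v)+c\le t$.

For c), define, for arbitrary values $f'$,

$$M(f')=\max\Big\{\mathrm{Suffix}(f'),\ \min\big\{\mathrm{Prefix}(f'),\ g+\min_{v}\,(f'(v)-f(v))\big\}\Big\}.$$

This function is isotonic and lies between $\mathrm{Suffix}(f')$ and $\mathrm{Prefix}(f')$, so it is a regression of $f'$. The mapping is monotonic and commutes with adding constants, so it is nonexpansive. Finally, $M(f)=g$. $\square$

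In [13] several desirable properties are established separately for Prefix, Basic and Strict. They are all consequences of monotonicity.

**Corollary 3** *Let $g=M(f)$, where $M$ is a monotonic or nonexpansive regression mapping.*

a) *The values of $g$ lie between the smallest and largest data values.*

b) *The error of $g$ at $v$ is at most the largest mean_err of a violating pair containing $v$.*

c) *If $g$ has error $\epsilon^*$ at $v$, then all regressions of $f$ agree at $v$.*

*Proof:* Since $g$ is admissible, a) is immediate and b) is (4). In c) we may assume $\epsilon^*>0$ and, by symmetry, $g(v)>f(v)$. Then (4) holds with equality throughout. Any regression $g'$ therefore satisfies $\mathrm{mean}(u,v)\le g'(u)\le g'(v)\le\mathrm{mean}(u,v)$. $\square$

A natural way to choose among regressions is to minimize the $L_2$ error, but this is not monotonic. For the unweighted values $(1,1,0,6,2)$ on a linear order it gives $(\frac23,\frac23,\frac23,4,4)$, whereas pre is $\frac12$ at the third vertex. Minimizing over admissible functions repairs this, and is optimal for all inputs at once.

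**Corollary 4** *For $1<p<\infty$, let $M_p(f)$ be the admissible $g$ minimizing $\sum_v w(v)|f(v)-g(v)|^p$. Then $M_p$ is a monotonic regression mapping, and for every $f$ its $L_p$ error is the smallest among all monotonic regression mappings.*

*Proof:* The admissible functions form a nonempty compact convex set, so the minimizer exists and is unique. Given Theorem 1, only monotonicity remains. We use the exchange argument of [14].

Let $f\le f'$, $g=M_p(f)$ and $g'=M_p(f')$. Since suf and pre are nondecreasing in the data, $\min\{g,g'\}$ is admissible for $f$ and $\max\{g,g'\}$ is admissible for $f'$. Replacing $g,g'$ by these functions changes only vertices where $g>g'$. There it replaces the residuals $g-f$ and $g'-f'$ by $g'-f$ and $g-f'$, which lie between them and have the same sum. By convexity the sum of the two objectives does not increase. Hence $\min\{g,g'\}$ is also a minimizer for $f$, and so it equals $g$. $\square$

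## 4 Algorithms for Arbitrary Partial Orders

A *reachability query* asks whether $u\preceq v$ for given vertices $u$ and $v$.

**Theorem 5** *Given weighted data on a DAG $G$ and an integer $1\le b\le\sqrt n$, Algorithm A finds Prefix, Suffix and Basic in $O(nm/b+nb^2)$ time, plus the time to answer one batch of $O(nb^2)$ reachability queries in $G$.*

Envelopes can be propagated along the edges, as is done for trees in [13], but on a DAG many of them may have $\Theta(n)$ segments. The lines of a large envelope, however, are in convex position, and this makes them easy to search. We therefore remove large envelopes as they appear, in the spirit of the Erdős–Szekeres partition of a sequence into monotone subsequences.

A *chain* is a sequence of vertices $c_1,\dots,c_s$ whose decreasing lines each contribute a segment of positive length to their upper envelope, in this order from left to right. Their weights are strictly decreasing. Let $\beta_1<\dots<\beta_{s-1}$ be the breakpoints, and put $\beta_0=-\infty$ and $\beta_s=\infty$. The difference $D_{c_{j+1}}(t)-D_{c_j}(t)$ has the sign of $t-\beta_j$. Hence

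$$\beta_{i-1}<t\le\beta_i\quad\Longrightarrow\quad D_{c_1}(t)\le\dots\le D_{c_i}(t)\ge\dots\ge D_{c_s}(t). \tag{5}$$

**Lemma 6 (Peeling)** *For any integer $k\ge1$, in $O(mk)$ time one can find disjoint chains, each with more than $k$ vertices, and lists $L(x)\subseteq V_x$ of at most $k$ vertices, with the following property. If $P$ is the union of the chains, then for all $x$ and $t$,*
$$\mathrm{Dec}_x(t)=\max\{D_u(t): u\in L(x)\cup(P\cap V_x)\}.$$

*Proof:* Start with $P=\emptyset$ and visit the vertices in topological order. At $x$, set $L(x)=\{x\}$, and then for each edge $(y,x)$ do the following.

1. Replace $L(x)$ by the vertices whose lines form the upper envelope of $(L(x)\cup L(y))\setminus P$, keeping one copy of identical lines.
2. If now $|L(x)|>k$, record $L(x)$ as a chain, add its members to $P$, and set $L(x)=\emptyset$.

The lists are kept in order of slope, so step 1 is a merge followed by a stack scan and takes $O(k)$ time. The chains are disjoint because step 1 discards members of $P$.

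Let $S$ consist of $x$ together with $V_y$ for each edge $(y,x)$ handled so far. We claim that $L(x)\subseteq S$ and that $L(x)\cup(P\cap S)$ has the same envelope as $S$. This holds initially. It holds after step 1 by the claim for $y$, since each discarded line either belongs to $P\cap S$ or does not affect the envelope. Step 2 only moves lines from $L(x)$ to $P\cap S$. Later growth of $P$ adds only members of $S$ to $P\cap S$, which cannot change the envelope. After the last edge, $S=V_x$. $\square$

Take $k=\lceil n/b\rceil$, so that there are fewer than $b$ chains. Cut each chain into *blocks* of $b$ consecutive vertices, the last block possibly being shorter. There are at most $n/b+b\le 2n/b$ blocks in all. The breakpoints between consecutive blocks of a chain are *separators*.

In each chain, the block containing the vertex $c_i$ of (5) is *active* for $t$. To identify it, one only needs to compare $t$ with the separators. The set $R(x,t)$ of *candidates* consists of

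- the list $L(x)$,
- the first and last members of $B\cap V_x$, for every block $B$ that meets $V_x$, and
- all of $B\cap V_x$, for every block $B$ active for $t$.

**Lemma 7** *$R(x,t)$ has $O(n/b+b^2)$ elements, and $\max\{D_u(t):u\in R(x,t)\}=\mathrm{Dec}_x(t)$.*

*Proof:* The size bound follows from the counts above. By (5), the numbers $D_u(t)$ are monotone along any block $B$ that is not active. Their maximum over $B\cap V_x$ is thus attained at its first or last member. So every line of $L(x)\cup(P\cap V_x)$ is matched or exceeded at $t$ by a candidate. All candidates are in $V_x$, and Lemma 6 completes the proof. $\square$

By symmetry, the increasing lines have their own chains, blocks and separators. These give candidates $R'(x,t)\subseteq V^x$ whose maximum at $t$ is $\mathrm{Inc}_x(t)$.

```
peel the decreasing and the increasing envelopes, with k = ⌈n/b⌉
cut the chains into blocks
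for each block
    sweep to find its first and last candidates for every x
for each separator
    sweep to compare it with pre(x), suf(x) and Basic(x) for every x
for each x, and each t among pre(x), suf(x), Basic(x)    {t is still unknown}
    identify the blocks active for t
    list the reachability queries between x and their members
answer the listed queries
for each x and each such t
    find t by intersecting the envelopes of its candidates
sweep to obtain Prefix from pre, and Suffix from suf
```

Algorithm A: Prefix, Suffix and Basic on an arbitrary DAG

*Proof of Theorem 5:* Peeling takes $O(nm/b)$ time. For a block $B$, sweeping the positions of its members gives the first and last member of $B\cap V_x$, or of $B\cap V^x$, for all $x$.

For a separator $\beta$, two sweeps give $\mathrm{Dec}_x(\beta)$ and $\mathrm{Inc}_x(\beta)$ for all $x$. The functions in (2) are strictly decreasing, so their signs at $\beta$ show how each of $\mathrm{pre}(x)$, $\mathrm{suf}(x)$ and $\mathrm{Basic}(x)$ compares with $\beta$. In total there are $O(n/b)$ sweeps, taking $O(nm/b)$ time, after which all active blocks are known.

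Each of the $3n$ unknown values has fewer than $2b$ active blocks, each of size at most $b$. Thus $O(nb^2)$ queries complete the candidate sets, and no query depends on the answer to another.

Let $t^*=\mathrm{Basic}(x)$. By Lemma 7 and (2), the strictly decreasing function

$$t\ \mapsto\ \max_{u\in R(x,t^*)}D_u(t)-\max_{v\in R'(x,t^*)}I_v(t)$$

vanishes at $t^*$. Therefore $t^*$ is the abscissa of the unique lowest point lying on or above all the candidate lines. This is a linear program in two variables, which Megiddo's algorithm [10] solves in time linear in the number of lines. For $\mathrm{pre}(x)$, use the decreasing candidates for that value and the single line $I_x$. The case of $\mathrm{suf}(x)$ is symmetric. These programs take $O(n(n/b+b^2))$ time in all, which is within the stated bound. $\square$

**Corollary 8** *Prefix, Suffix and Basic can be found*

a) *in $O(nm^{2/3})$ time, if $m\le n^{3/2}$ and reachability queries take constant time, for example because the transitive closure is supplied as a matrix along with $G$;*

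b) *in $O(nm/\log n)$ time on any DAG, with nothing precomputed.*

*Proof:* For a), take $b=\lfloor m^{1/3}\rfloor$. For b), take $b=\lfloor\min\{\log_2 n,\sqrt n\}\rfloor$. Compute the sets $V_x$ as bit vectors in topological order, using $O(n/\log n)$ word operations per edge. Queries then take constant time. $\square$

When $m=O(n)$ these bounds are $O(n^{5/3})$ and $O(n^2/\log n)$. The previous bound was $\Theta(n^2)$ in both settings.

## 5 Equivalence with Reachability

The *pair reachability* problem is to answer at most $m$ given reachability queries in a DAG with $m$ edges. In this section values and weights are $O(\log n)$-bit integers and algorithms run on an ordinary word RAM.

**Theorem 9** *Let $\mathcal C$ be a class of DAGs closed under attaching a new vertex by a single edge, in either direction, and let $0<\delta\le1$.*

a) *If pair reachability on $\mathcal C$ can be solved in $O(m^{2-\delta})$ time, then Prefix, Suffix and Basic can be found on $\mathcal C$ in $O(m^{2-\delta/3})$ time.*

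b) *If any one of Prefix, Suffix and Basic can be found on $\mathcal C$ in $O(m^{2-\delta})$ time, then so can the answers to pair reachability.*

*Proof:* For a), use Theorem 5 with $b=\lfloor\min\{m^{\delta/3},\sqrt n\}\rfloor$. Its queries form $O(b^2)$ instances of pair reachability on $G$, costing $O(m^{2-\delta/3})$. The term $nb^2$ is $O(m^{1+2\delta/3})$. The term $nm/b$ is $O(m^{2-\delta/3})$ if $m^{\delta/3}\le\sqrt n$, and otherwise it is $O(m\sqrt n)=O(m^{1+\delta/3})$. As $\delta\le 1$, all terms are within the bound.

Part b) follows from Lemma 10 for Prefix and Basic, and then by symmetry for Suffix. $\square$

**Lemma 10** *Given $q$ reachability queries in a DAG with $n$ vertices, in $O(n+q)$ time one can attach $q$ new sinks, each by one edge, and assign integer values in $[-3n,-1]$ and integer weights in $[1,n]$, so that the following holds. For any $g$ with $\mathrm{Basic}\le g\le\mathrm{Prefix}$, each query is decided by the value of $g$ at its sink, even if that value is known only with additive error less than $1/(4n)$.*

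*Proof:* Number the vertices $1,\dots,n$, and give vertex $i$ weight $i$ and value $-i$. For the query "$a\preceq y$?", add a sink $z$ and the edge $(y,z)$, and give $z$ weight $a$ and value $-3a$. Then

$$\mathrm{mean}(i,z)=-\frac{i^2+3a^2}{i+a}=-2a-\frac{(i-a)^2}{i+a}. \tag{6}$$

Also $\mathrm{mean}(z,z)=-3a$. Hence $\mathrm{pre}(z)=-2a$ if $a\preceq y$, and $\mathrm{pre}(z)\le-2a-1/(2n)$ otherwise. Since $z$ is a sink, $g(z)=\mathrm{pre}(z)$. $\square$

The *$k$-cycle hypothesis* [2] states that for every $\delta>0$ there is a $k$ such that no algorithm, even a randomized one, detects a $k$-cycle in an $m$-edge directed graph in $O(m^{2-\delta})$ time. The hardness of reachability between given pairs under this hypothesis is known [6]. We recall the standard reductions to show that they give DAGs of the required form.

**Corollary 11** *Let $M$ be a regression mapping, defined on all DAGs, that always lies between Basic and Prefix, or always lies between Suffix and Basic.*

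a) *Under the $k$-cycle hypothesis, there is no $\delta>0$ for which $M$ can be computed in $O(n^{2-\delta})$ time, even on DAGs with $m\le 2n$.*

b) *If $M$ can be computed in $O(n^c)$ time on all DAGs, where $c\ge2$, then a triangle in an $n$-vertex graph can be detected in $O(n^c)$ time.*

*Proof:* For a), delete isolated vertices of the given digraph and color the others randomly with $0,\dots,k-1$, as in [1]. Keep only the edges from color $i$ to color $i+1 \bmod k$. Split each vertex of color $0$ into a source holding its outgoing edges and a sink holding its incoming edges. The result is a DAG. If a source reaches its own sink then the digraph has a $k$-cycle, and any fixed $k$-cycle gives such a path with probability at least $k^{-k}$.

Add a common sink to make the DAG connected, and subdivide every edge. Apply Lemma 10, or its mirror image, to the source–sink pairs. The final DAG has size linear in the number of original edges, and at most twice as many edges as vertices. For fixed $k$, a constant number of repetitions suffices.

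For b), take four copies of the vertex set and join consecutive copies according to the edges of the graph, again adding a common sink. A vertex lies in a triangle exactly when its first copy reaches its fourth. Apply Lemma 10, or its mirror image. $\square$

Thus the exponent in the $O(nm)$ bound is conditionally optimal on sparse DAGs. Improving the exponent in the $O(n^\omega)$ bound would improve triangle detection.

## 6 Linear Orderings

On a linear order Min can be found in $\Theta(n)$ time [12], while the algorithm of [13] for Prefix takes $\Theta(n\log n)$. This gap cannot be closed.

**Theorem 12** *In the algebraic computation tree model, computing any regression mapping $M$ with $\mathrm{Basic}\le M\le\mathrm{Prefix}$, for real weighted data on a linear order, takes $\Omega(n\log n)$ operations.*

*Proof:* Given real numbers $r_1,\dots,r_N\ge1$, form the order

$$u_1\prec\dots\prec u_N\prec z_N\prec\dots\prec z_1.$$

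Give $u_i$ weight $r_i$ and value $-r_i$, and give $z_a$ weight $a$ and value $-3a$. As in (6), $\mathrm{mean}(u_i,z_a)\le-2a$, with equality exactly when $r_i=a$. Further, $\mathrm{mean}(z_{a'},z_a)<-2a$, because $3(a^2+a'^2)-2a(a+a')=(a-a')^2+2a'^2>0$.

If some $a\in\{1,\dots,N\}$ is missing from the $r_i$, then $M(f)(z_a)\le\mathrm{pre}(z_a)<-2a$. If none is missing, then (3) gives $\mathrm{Basic}(z_a)\ge\min_{a'\le a}(-2a')=-2a$, so $M(f)(z_a)=-2a$ for every $a$.

With $O(N)$ further operations, $M$ therefore decides whether $(r_1,\dots,r_N)$ is a permutation of $1,\dots,N$. The set of permutations has $N!$ connected components. Ben-Or [4] showed that deciding membership in a subset of $\mathbb R^N$ with $C$ components takes $\Omega(\log C)-O(N)$ operations. $\square$

## 7 Penalty Functions

Following [13], replace the error at $v$ by a *simple penalty* $p_v(t,f(v))$. This is a continuous function that is zero when its arguments are equal and increases strictly as either argument moves away from the other. A regression now minimizes the largest penalty.

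Let $D_v(t)$ be the penalty for $t\le f(v)$ and its negative for $t\ge f(v)$, and let $I_v=-D_v$. Define $\mathrm{mean}(u,v)$ as the unique zero of $D_u-I_v$. The other definitions of Section 2 are unchanged, and (1), (2) and (3) still hold.

In the *black-box model* of [13], an algorithm learns about the penalty functions through calls. A call returns a penalty, or the interval on which a penalty is at most $\epsilon$, or the mean or mean_err for two vertices with specified data values. In this model Prefix can be found on a linear order in $O(n^2)$ time [13].

**Theorem 13** *For simple penalty functions:*

a) *Suffix and Prefix are the smallest and largest monotonic regression mappings. For any $f$, every isotonic function between them is chosen by some monotonic regression mapping.*

b) *In the black-box model, a deterministic algorithm computing a mapping between Basic and Prefix makes $\Omega(n^2)$ calls in the worst case, even on a linear order.*

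*Proof:* For a), note that $D_v(t)$ is strictly decreasing in $t$ and increasing in $f(v)$, so means are nondecreasing in the data. The proofs of Lemma 2 and of the monotonic case of Theorem 1 b) use only (1) and the fact that $D_v$ is strictly decreasing and vanishes at $f(v)$. They therefore apply unchanged.

To obtain a given admissible $g$ at $f$, let $M(f')=\max\{\mathrm{Suffix}(f'),g\}$ if $f'\ge f$, and $M(f')=\mathrm{Suffix}(f')$ otherwise. This mapping is monotonic and $M(f)=g$. Its outputs are admissible because $g\le\mathrm{Prefix}(f)\le\mathrm{Prefix}(f')$ whenever $f'\ge f$.

For b), use penalties $p_v(t,y)=\phi_v(|t-y|)$, where each $\phi_v$ is an increasing bijection of $[0,\infty)$. The answer to a call is certified by the values of at most two of the $\phi_v$, at one argument each. We say that the call *touches* these arguments. Any other increasing bijections that agree at the touched arguments give the same answer.

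On the order $u_1\prec\dots\prec u_N\prec z_1\prec\dots\prec z_N$, set

$$f(u_i)=N+1,\quad \phi_{u_i}(r)=r,\qquad\qquad f(z_j)=0,\quad \phi_{z_j}(r)=\frac{N+1-j}{j}\,r.$$

Then $\mathrm{mean}(u_i,z_j)=j$ for all $i,j$. Hence $\mathrm{Basic}(z_j)=\mathrm{Prefix}(z_j)=j$, and the algorithm must output $j$ at $z_j$.

Suppose it makes fewer than $N^2/2$ calls. Then for some $i,j$ the argument $N+1-j$ of $\phi_{u_i}$ is untouched. Raise $\phi_{u_i}$ slightly on a neighborhood of this argument containing no touched argument and no other integer, keeping it an increasing bijection. The algorithm receives the same answers and again outputs $j$. But now $\mathrm{mean}(u_i,z_{j'})>j$ for all $j'\ge j$, so $\mathrm{Basic}(z_j)>j$ by (3), and the output is wrong. $\square$

In particular, Corollary 8 does not extend to black-box penalties.

## 8 Final Comments

Min and Max bound all regressions, and Suffix and Prefix bound all regressions that can be chosen monotonically. The first pair depends on the largest violation anywhere in the DAG. The second pair allows a vertex only as much error as its own violating pairs justify. Basic and Strict lie between Suffix and Prefix, as does every other monotonic mapping. A proposed mapping that leaves this range on even one input is neither monotonic nor nonexpansive.

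The two ranges differ sharply in cost. The first can be found in linear expected time [9], while under the $k$-cycle hypothesis the second needs essentially quadratic time on sparse DAGs. Our lower bounds apply to Prefix, Suffix, Basic, and mappings that stay between Basic and one of the extremes. They do not apply to every monotonic mapping, and they say nothing about Strict.

We do not know whether the loss from $\delta$ to $\delta/3$ in Theorem 9 is necessary, or whether $O(n^{5/3})$ is optimal for sparse DAGs with constant-time reachability queries.
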